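# Constant Step-size O(1/T) Convergence without Extrapolation: Alternating Descent–Ascent and Gradient Expected Sarsa(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods stabilize off-policy learning by running gradient descent–ascent on a saddle-point problem with bilinear coupling. We ask whether such updates reach an $O(1/T)$ primal-dual gap with constant step-sizes, with no extrapolation and no strong convexity. For alternating updates this is an old question about the Arrow–Hurwicz method. We prove that the answer is yes for arbitrary closed convex constraints and regularizers, on bounded or unbounded domains. The rate holds whenever the step-sizes $\alpha,\beta$ and the coupling matrix $A$ satisfy $\alpha\beta\|A\|^2<2$. The threshold is sharp: above $2$, the gap can stay bounded away from zero. We also obtain fast linear convergence under strong convexity. For a sampled alternating Gradient Expected Sarsa($\lambda$) with gradient variance $\sigma^2$, we obtain the rate $O(\log T/T+\sigma/\sqrt T)$.

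## 1 Introduction

Off-policy temporal difference (TD) learning with linear features can diverge. Gradient TD methods avoid this by minimizing the projected Bellman error (Sutton et al. 2009). Liu et al. (2015) showed that they are descent–ascent methods for a convex-concave problem, and proved an $O(1/\sqrt T)$ bound on the primal-dual gap.

Yang et al. (2019) proposed Gradient Expected Sarsa($\lambda$), or GES($\lambda$), and stated a much stronger guarantee: a gap of $O(1/T)$ with constant step-sizes satisfying $\alpha\beta\|A\|^2<1$, without strong convexity. Their Appendix I does not prove this. It works with exact expectations, alternates the two updates, and uses an extrapolated point $2\theta_t-\theta_{t-1}$ that the algorithm never computes. The resulting argument is that of Chambolle and Pock (2011) for a different method.

Alternation costs nothing, so the question is whether the extrapolation is needed. Without it, the method is that of Arrow, Hurwicz and Uzawa (1958), also called alternating gradient descent–ascent. Its iterates can cycle forever, and Chambolle and Pock obtained only $O(1/\sqrt T)$ for its averages. The rate $O(1/T)$ has since been proved in special cases (Section 4.3). To our knowledge, for general convex constraints it was not known whether the averages converge at all with a constant step-size. We settle this question.

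### Contributions

- We prove the $O(1/T)$ rate for all closed convex constraints and regularizers when $\alpha\beta\|A\|^2<2$. The iterates stay bounded and their averages converge to a saddle point (Theorem 1).
- Under strong convexity we prove linear convergence of the last iterate, with an iteration count linear in the condition numbers up to a logarithm (Theorem 2).
- We show that the constant $2$ cannot be increased (Theorem 3).
- For sampled alternating GES($\lambda$), we prove a rate whose only $1/\sqrt T$ term is proportional to the noise level (Theorem 4).

## 2 Preliminary and Some Notations

**Off-policy learning.** Let $\pi$ and $\mu$ be the target and behavior policies, $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$, and $\phi_t=\phi(S_t,A_t)$. With the trace $e_t=\gamma\lambda\rho_te_{t-1}+\phi_t$, put
$$A=\mathbb E\big[e_t(\gamma\mathbb E_\pi\phi(S_{t+1},\cdot)-\phi_t)^\top\big],\qquad b=\mathbb E[R_{t+1}e_t],\qquad M=\mathbb E[\phi_t\phi_t^\top].$$
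GES($\lambda$) seeks a saddle point of $(A\theta+b)^\top\omega-\frac12\omega^\top M\omega$ on a set $D_\theta\times D_\omega$. If $M$ is invertible, maximizing over all $\omega$ gives the projected Bellman error $\frac12\|A\theta+b\|^2_{M^{-1}}$.

**Saddle-point problem.** We study the more general problem
$$\min_\theta\max_\omega\ \Psi(\theta,\omega)=f(\theta)+F(\theta)+\omega^\top A\theta-g(\omega)-G(\omega).\tag{1}$$
Here $A$ is any real matrix. The functions $f,g$ are proper, closed and convex, with domains $D_\theta,D_\omega$. The functions $F,G$ are convex, with $L_F$- and $L_G$-Lipschitz gradients. GES($\lambda$) is the case $F=0$ and $G(\omega)=\frac12\omega^\top M\omega-b^\top\omega$, with $f,g$ encoding constraints or regularizers.

We assume that a saddle point $(\theta^*,\omega^*)$ exists, which is automatic for bounded domains. It satisfies
$$f'_*:=-A^\top\omega^*-\nabla F(\theta^*)\in\partial f(\theta^*),\qquad g'_*:=A\theta^*-\nabla G(\omega^*)\in\partial g(\omega^*).\tag{2}$$
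The primal-dual gap is
$$\epsilon_\Psi(\theta',\omega')=\sup_{\theta\in D_\theta,\ \omega\in D_\omega}\big[\Psi(\theta',\omega)-\Psi(\theta,\omega')\big].$$

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the operator norm. The map $\operatorname{prox}_f(v)=\arg\min_\theta\{f(\theta)+\frac12|\theta-v|^2\}$ is nonexpansive. It is the projection onto $D_\theta$ when $f$ is the indicator of that set.

## 3 Alternating Descent–Ascent

### 3.1 The Algorithm

For constants $\alpha,\beta>0$ and $t\ge1$, let
$$\begin{aligned}\omega_t&=\operatorname{prox}_{\beta g}\big(\omega_{t-1}+\beta(A\theta_{t-1}-\nabla G(\omega_{t-1}))\big),\\ \theta_t&=\operatorname{prox}_{\alpha f}\big(\theta_{t-1}-\alpha(A^\top\omega_t+\nabla F(\theta_{t-1}))\big).\end{aligned}\tag{3}$$
The output is $\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t$ and $\bar\omega_T=\frac1T\sum_{t=1}^T\omega_t$.

The second line must use $\omega_t$. Suppose it used $\omega_{t-1}$, as in the original GES($\lambda$), and take the unconstrained scalar problem with $A=1$ and $M<\alpha$. The iteration matrix then has determinant $1+\beta(\alpha-M)>1$, so the iteration is unstable however small $\alpha\beta$ is.

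### 3.2 Convergence Analysis

Define
$$d(\theta,\omega)^2=\frac{|\theta-\theta^*|^2}{\alpha}+\frac{|\omega-\omega^*|^2}{\beta},\qquad R=d(\theta_0,\omega_0).$$

**Theorem 1 (Convergence with Constant Step-size).** *For every $\kappa\in(0,\sqrt2)$ there is $\delta\in(0,\frac12]$, depending only on $\kappa$, with the following property. Suppose that*
$$\sqrt{\alpha\beta}\,\|A\|\le\kappa,\qquad \max\{\alpha L_F,\beta L_G\}\le\delta/4,\tag{4}$$
*and put $C=360/\delta^2$. Then the iteration (3) satisfies:*

**(I)** *$d(\theta_t,\omega_t)\le 60R/\delta$ for all $t$.*

**(II)** *For all $T\ge1$ and $(\theta,\omega)\in D_\theta\times D_\omega$,*
$$\Psi(\bar\theta_T,\omega)-\Psi(\theta,\bar\omega_T)\le\frac{C\,R\,\big(R+d(\theta,\omega)\big)}{T}.$$

**(III)** *$(\bar\theta_T,\bar\omega_T)$ converges to a saddle point.*

*For $\kappa=1$ one may take $\delta=1/5$.*

*Proof.* See Appendices A–C. ∎

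**Remark 1.** For bounded domains and a feasible starting point, (II) gives
$$\epsilon_\Psi(\bar\theta_T,\bar\omega_T)\le\frac{2C}{T}\left(\frac{(\operatorname{diam}D_\theta)^2}{\alpha}+\frac{(\operatorname{diam}D_\omega)^2}{\beta}\right).$$
The constant does not depend on the dimension, the shape of the domains or the position of the saddle point. The order $1/T$ is optimal for first-order methods (Ouyang and Xu 2021). If $F=G=0$, the only step-size condition is $\alpha\beta\|A\|^2<2$. One can always reach this case by absorbing $F,G$ into $f,g$.

**Remark 2 (Idea of the proof).** With no constraints or regularizers, the bilinear iteration conserves a quadratic energy. A projection can increase this energy, so it is not a Lyapunov function. We instead add up convexity inequalities between each iterate and infinitely many earlier and later ones. Their weights cancel the bilinear term on the whole band of frequencies at which the unconstrained iteration can oscillate. The argument needs the weights to sum to less than one, and we construct such weights for every $\kappa<\sqrt2$.

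**Theorem 2 (Linear Convergence).** *Assume (4). Suppose $f+F$ is $m_\theta$-strongly convex and $g+G$ is $m_\omega$-strongly convex, and let $m=\min\{\alpha m_\theta,\beta m_\omega\}>0$. Then*
$$d(\theta_T,\omega_T)^2\le(1+C/m)(1+m/C)^{-T}R^2.$$

*Proof.* See Appendix C. ∎

**Remark 3.** Take $\alpha=m/m_\theta$ and $\beta=m/m_\omega$, where
$$\frac1m=\max\left\{1,\ \frac{\|A\|}{\sqrt{m_\theta m_\omega}},\ \frac{20L_F}{m_\theta},\ \frac{20L_G}{m_\omega}\right\}.$$
Then (4) holds with $\kappa=1$, and $O\big(m^{-1}\log(2/(m\varepsilon))\big)$ iterations reduce $d^2$ by a factor $\varepsilon$. For $F=G=0$, the contraction rate has the same order as that of the accelerated method of Chambolle and Pock (2011).

### 3.3 A Non-convergent Example

**Theorem 3 (Sharpness).** *Let $\alpha,\beta>0$ and $\kappa>\sqrt2$. There is a problem (1) on two polytopes, with $F=G=0$ and $\sqrt{\alpha\beta}\|A\|=\kappa$, and a feasible starting point, such that*
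$$\epsilon_\Psi(\bar\theta_T,\bar\omega_T)\ge\kappa/\sqrt2-1>0\qquad\text{for all }T.$$

*Proof.* See Appendix D. ∎

## 4 Alternating Gradient Expected Sarsa(λ)

### 4.1 Stochastic Implementation

Let $(\hat A,\hat b,\hat M)$ be an unbiased estimate of $(A,b,M)$. In an episodic task, for instance, $A,b,M$ can be defined as expected sums over an episode, and each episode supplies one estimate.

> **Algorithm 1 (Alternating GES($\lambda$)).** Start in $D_\theta\times D_\omega$. For $t=1,\dots,T$:
>
> 1. Draw a fresh estimate and set $\omega_t=\operatorname{prox}_{\eta g}\big(\omega_{t-1}+\eta(\hat A\theta_{t-1}+\hat b-\hat M\omega_{t-1})\big)$.
> 2. Draw a fresh estimate and set $\theta_t=\operatorname{prox}_{\eta f}\big(\theta_{t-1}-\eta\hat A^\top\omega_t\big)$.
>
> Output $(\bar\theta_T,\bar\omega_T)$.

### 4.2 Variance Analysis

**Theorem 4 (Convergence of Algorithm 1).** *Let $D_\theta\times D_\omega$ have diameter $D<\infty$. Suppose the estimates are i.i.d., with $\mathbb E\|\hat A\|^2\le L^2$ and $\mathbb E\|\hat M\|^2\le L^2$. Suppose that on $D_\theta\times D_\omega$,*
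$$\mathbb E|(\hat A-A)\theta+\hat b-b-(\hat M-M)\omega|^2\le\sigma^2,\qquad \mathbb E|(\hat A-A)^\top\omega|^2\le\sigma^2.$$
*For $T\ge2$, take $\eta=\min\{1/(24L\lceil\ln T\rceil),\ D/(\sigma\sqrt T)\}$. Then, for an absolute constant $C'$,*
$$\mathbb E\,\epsilon_\Psi(\bar\theta_T,\bar\omega_T)\le C'\left(\frac{LD^2\ln T}{T}+\frac{\sigma D}{\sqrt T}\right).$$

*Proof.* See Appendix E. ∎

**Remark 4.** Both $A$ and $M$ may be singular. In the usual analysis of gradient TD, the coefficient of $1/\sqrt T$ is the size of the gradient, which remains when the noise vanishes. Here it is the standard deviation. Variance reduction therefore improves the bound all the way down to $O(\log T/T)$. Up to the logarithm, this is the rate of stochastic mirror-prox (Juditsky, Nemirovski and Tauvel 2011), which uses an extra gradient step.

### 4.3 Related Works and Comparison

**Table 1.** Convergence rates of averaged iterates.

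| Update | Reference | Problem class | Step-size | Rate |
|---|---|---|---|---|
| Simultaneous | Liu et al. 2015 | gradient TD, bounded domains | tuned to $T$ | $T^{-1/2}$ |
| Extrapolated | Chambolle and Pock 2011 | all $f,g$ | $\alpha\beta\lVert A\rVert^2<1$ | $T^{-1}$ |
| Alternating | Chambolle and Pock 2011 | bounded domains | tuned to $T$ | $T^{-1/2}$ |
| Alternating | He, You and Yuan 2014 | one side strongly convex | limited by the modulus | $T^{-1}$ |
| Alternating | Bailey, Gidel and Piliouras 2020 | unconstrained bilinear | constant | $T^{-1}$ |
| Alternating mirror | Wibisono, Tao and Piliouras 2022 | smooth mirror maps | tuned to $T$ | $T^{-2/3}$ |
| Alternating | Nan et al. 2025 | simplices, interior equilibrium | depends on the equilibrium | $T^{-1}$ |
| **Alternating** | **Theorem 1** | **all $f,g$** | $\alpha\beta\lVert A\rVert^2<2$ | $T^{-1}$ |

The closest result is that of Nan et al. (2025). They also prove a local rate for general matrix games and give numerical evidence for a global one. We recall, but could not confirm, a later preprint that removes the interior assumption for matrix games at small step-sizes. We claim no priority for that special case.

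Our tools come from control theory. Weighted sums of convexity inequalities across time are the multipliers of Zames and Falb (1968) and Willems and Brockett (1968). The continuation argument in Appendix B follows Megretski and Rantzer (1997). Lessard, Recht and Packard (2016) brought these tools to optimization. Zhang et al. (2022) applied them to alternating descent–ascent and obtained a near-optimal linear rate for a class of smooth, unconstrained, strongly convex-concave problems. Theorem 2 allows arbitrary constraints and nonsmooth terms. Counterexamples that cycle on roots of unity were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut (2023).

The new ingredient is the explicit multiplier of Lemma 1. It needs no strong convexity and reaches the sharp threshold.

## 5 Conclusion

Alternation alone gives descent–ascent the optimal $O(1/T)$ rate on bilinearly coupled convex-concave problems, up to the threshold $\alpha\beta\|A\|^2=2$. In particular, a bound of the form stated by Yang et al. (2019) holds for the expected alternating GES($\lambda$) update under (4). We have not decided the boundary value $2$ or optimized the constants. Theorem 4 assumes independent estimates of finite variance and does not cover a single Markov trajectory.

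## Appendix A: Construction of the Multiplier

Let $S$ be the shift on two-sided sequences, $(Sz)_t=z_{t+1}$. A *multiplier* of *mass* $r$ is an operator
$$\Gamma=I-\sum_{j\ne0}c_jS^j,\qquad c_j\ge0,\qquad r=\sum_{j\neq0} c_j<1.$$
Its *profile* is $\chi(\tau)=\sin\tau-\sum_{j\ne0}c_j\sin((2j+1)\tau)$. We call $\Gamma$ *$\kappa$-admissible* if
$$0\le\chi(\tau)\le4\max\{2\sin\tau-\kappa,\ 0\}\qquad\text{for }0\le\tau\le\pi.\tag{5}$$

Any series $\sin\tau+\sum_{n\ge3,\ n\text{ odd}}\chi_n\sin n\tau$ with $\sum|\chi_n|<1$ is the profile of a multiplier of mass $\sum|\chi_n|$. Indeed, set
$$c_{(n-1)/2}=\max\{-\chi_n,0\},\qquad c_{-(n+1)/2}=\max\{\chi_n,0\},\qquad c_{-1}=0.\tag{6}$$

**Lemma 1.** *A $\kappa$-admissible multiplier exists for every $\kappa\in(0,\sqrt2)$. For $\kappa=1$ there is one of mass at most $3/5$.*

*Proof.* Write $\kappa=2\sin\tau_0$ with $0<\tau_0<\pi/4$, and put $\nu=\pi/(\pi-2\tau_0)\in(1,2)$. Define a continuous function on $[0,\pi]$ by
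$$\psi(\tau)=\begin{cases}\cos\big(\nu(\tau-\pi/2)\big),&\tau_0\le\tau\le\pi-\tau_0,\\0,&\text{otherwise.}\end{cases}$$
Its sine coefficients $\psi_n=\frac2\pi\int_0^\pi\psi(\tau)\sin n\tau\,d\tau$ vanish for even $n$, by symmetry. On its support $\psi''=-\nu^2\psi$, and its slopes at the two ends are $\nu$ and $-\nu$. Integrating by parts twice gives
$$\psi_n=\frac{4\nu}{\pi}\,\frac{\sin n\tau_0}{\nu^2-n^2}\qquad(n\text{ odd}).$$
So $\psi_1>0$, and the sine series converges absolutely to $\psi$.

All sums below run over odd $n$. Evaluating the series at $\tau_0$, where $\psi$ vanishes, gives
$$\sum_{n\ge3}\frac{\sin^2n\tau_0}{n^2-\nu^2}=\frac{\sin^2\tau_0}{\nu^2-1}.$$
The partial fraction expansion of the tangent gives
$$\sum_{n\ge3}\frac1{n^2-\nu^2}=\frac1{\nu^2-1}+\frac{\pi}{4\nu}\tan\frac{\pi\nu}2.$$
By Cauchy–Schwarz and these two identities,
$$r:=\sum_{n\ge3}\frac{|\psi_n|}{\psi_1}=\frac{\nu^2-1}{\sin\tau_0}\sum_{n\ge3}\frac{|\sin n\tau_0|}{n^2-\nu^2}\le\left(1+\frac{\pi(\nu^2-1)}{4\nu}\tan\frac{\pi\nu}2\right)^{1/2}.$$
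The tangent is negative because $1<\nu<2$. Hence $r<1$, and $\chi=\psi/\psi_1$ is the profile of a multiplier of mass $r$. For $\kappa=1$ we have $\nu=3/2$ and $r\le(1-5\pi/24)^{1/2}<3/5$.

It remains to check (5). Clearly $\chi\ge0$. On the support of $\psi$, the inequality $\sin\nu s\le\nu\sin s$ gives
$$\psi(\tau)=\int_{|\tau-\pi/2|}^{\pi/2-\tau_0}\nu\sin\nu s\,ds\le\nu^2(\sin\tau-\sin\tau_0)\le2(2\sin\tau-\kappa).$$
Finally, $\chi=\chi(\pi/2)\,\psi$ and $\chi(\pi/2)\le1+r<2$. ∎

## Appendix B: The Key Estimate

Let $K$ be a matrix with $\|K\|\le\kappa<\sqrt2$. On pairs $z=(y,x)$, define
$$P(y,x)=(y,\ x+K^\top y),\qquad\text{so that}\qquad P^\top(y,x)=(y+Kx,\ x).$$
Let $h(z)=h_1(y)+h_2(x)$ be closed and convex. Let $k$ be convex with an $\ell$-Lipschitz gradient, where $\ell\le1/8$. Assume $h,k\ge0$ and $h(0)=k(0)=0$. Then
$$\langle Pz,z\rangle\ge(1-\kappa/2)|z|^2\ge\tfrac14|z|^2,\qquad |P^\top z-\nabla k(z)|\le(1+\kappa+\ell)|z|\le3|z|.\tag{7}$$

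An *input* is a finitely supported sequence $u$ with $u_t=0$ for $t\le0$. Set $z_t=w_t=s_t=0$ for $t\le0$, and consider
$$Pz_t-P^\top z_{t-1}+w_t+s_{t-1}=u_t,\qquad w_t\in\partial h(z_t),\qquad s_t=\nabla k(z_t).\tag{8}$$
The solution is unique: one proximal step determines $y_t$, and a second determines $x_t$. Put
$$a_t=\langle w_t+s_t,z_t\rangle\ge0.$$
For sequences we write $\langle u,z\rangle=\sum_t\langle u_t,z_t\rangle$ and $\|z\|^2=\langle z,z\rangle$.

**Lemma 2.** *Let $\delta>0$, let $\Gamma$ be $\kappa$-admissible with mass at most $1-2\delta$, and let $\ell\le\delta/4$. For every input, with $U=\sum_t|u_t|$,*
$$\sup_t|z_t|\le\frac{20U}{\delta},\qquad \delta\sum_ta_t\le\langle u,\Gamma z\rangle\le\frac{40U^2}{\delta}.$$

*Proof.* In Steps 1–3 we assume $\|z\|<\infty$. Then $s$ is square summable, and so is $w$ by (8). Steps 4 and 5 remove this assumption.

**Step 1: the convex terms.** Both $h$ and its conjugate $h^*$ are nonnegative. The Fenchel–Young inequality gives
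$$\langle w_t,z_{t'}\rangle\le h^*(w_t)+h(z_{t'}),\qquad\text{with equality for }t'=t.\tag{9}$$
The same holds for $s$ and $k$. Summing over $t$ yields $\langle w,S^jz\rangle\le\langle w,z\rangle$ and $\langle s,S^jz\rangle\le\langle s,z\rangle$ for every integer $j$. With $\Gamma^*=I-\sum c_jS^{-j}$, it follows that
$$\langle w,\Gamma z\rangle\ge2\delta\langle w,z\rangle,\qquad \langle s,\Gamma^*z\rangle\ge2\delta\langle s,z\rangle.\tag{10}$$

**Step 2: the linear terms.** Let $\hat z(\tau)=\sum_tz_te^{-2it\tau}$ for $\tau\in[0,\pi]$. Under this transform, $S$ becomes multiplication by $e^{2i\tau}$, and $\Gamma$ becomes multiplication by $q(\tau)=1-\sum c_je^{2ij\tau}$. Note that $\chi=\operatorname{Im}(e^{i\tau}q)$. Put
$$Y^2=\frac1\pi\int_0^\pi\chi^2|\hat z|^2\,d\tau.$$

The sequence $v_t=Pz_t-P^\top z_{t-1}$ has transform $\hat v=ie^{-i\tau}H\hat z$, where
$$H(\tau)=\frac{e^{i\tau}P-e^{-i\tau}P^\top}{i}=\begin{pmatrix}2\sin\tau\,I&ie^{-i\tau}K\\-ie^{i\tau}K^\top&2\sin\tau\,I\end{pmatrix}.$$
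This matrix is Hermitian, and $H\succeq(2\sin\tau-\kappa)I$. By Parseval's identity and (5),
$$\langle v,\Gamma z\rangle=\frac1\pi\int_0^\pi\operatorname{Re}(-ie^{i\tau}q)\,\hat z^*H\hat z\,d\tau=\frac1\pi\int_0^\pi\chi\,\hat z^*H\hat z\,d\tau\ge\frac{Y^2}4.\tag{11}$$

Next, $e^{2i\tau}q-\bar q=2ie^{i\tau}\chi$, so $\|(S\Gamma-\Gamma^*)z\|=2Y$. Pair (8) with $\Gamma z$ and apply (10) and (11):
$$\begin{aligned}\langle u,\Gamma z\rangle&=\langle v,\Gamma z\rangle+\langle w,\Gamma z\rangle+\langle s,S\Gamma z\rangle\\&\ge\tfrac14Y^2+2\delta\langle w+s,z\rangle-2\|s\|Y\\&\ge2\delta\langle w+s,z\rangle-4\|s\|^2.\end{aligned}$$
Since $k$ is convex and $\ell$-smooth with $\nabla k(0)=0$, cocoercivity gives $\|s\|^2\le\ell\langle s,z\rangle$. As $4\ell\le\delta$, we conclude that
$$\delta\sum_ta_t\le\langle u,\Gamma z\rangle.\tag{12}$$

**Step 3: the size of the iterates.** Let $Z=\sup_t|z_t|$ and $E_t=\langle Pz_t,z_t\rangle$. Expanding the product shows that $\langle v_t,z_t+z_{t-1}\rangle=E_t-E_{t-1}$. Hence
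$$E_{t-1}-E_t=\langle w_t+s_{t-1}-u_t,\ z_t+z_{t-1}\rangle.\tag{13}$$
Sum this over $t>T$ and use $E_t\to0$. The terms on the right of (9) are nonnegative, so
$$E_T\le2\sum_ta_t+2UZ.$$
Also $\langle u,\Gamma z\rangle\le2UZ$. By (7), (12) and $\delta\le\frac12$,
$$\tfrac14Z^2\le(4/\delta+2)UZ\le5UZ/\delta.$$
Thus $Z\le20U/\delta$, and the lemma holds whenever $\|z\|<\infty$.

**Step 4: damping makes the solution square summable.** For $\varepsilon>0$, let $z^\varepsilon$ solve (8) with $h$ replaced by $h+\frac\varepsilon2|\cdot|^2$. This adds $\varepsilon z_t$ to the left side of (8). Call $\varepsilon$ *good* if $\|z^\varepsilon\|<\infty$ for every input. For good $\varepsilon$, (12) gives $\delta\varepsilon\|z^\varepsilon\|^2\le2\|u\|\,\|z^\varepsilon\|$, that is,
$$\|z^\varepsilon\|\le\frac{2\|u\|}{\delta\varepsilon}.\tag{14}$$

Pairing the damped equation with $z_t^\varepsilon$ and using (7) gives $\varepsilon|z^\varepsilon_t|\le|u_t|+3|z^\varepsilon_{t-1}|$. So every $\varepsilon\ge6$ is good.

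Now let $\varepsilon$ be good and let $(1-\delta/4)\varepsilon\le\varepsilon'\le\varepsilon$. Fix $T$, and let $\zeta$ equal $z^{\varepsilon'}$ up to time $T$ and zero afterwards. By uniqueness, $\zeta$ agrees up to time $T$ with the $\varepsilon$-damped solution for the input $u+(\varepsilon-\varepsilon')\zeta$. By (14),
$$\|\zeta\|\le\frac{2\|u\|}{\delta\varepsilon}+\frac12\|\zeta\|.$$
This bounds $\|\zeta\|$ independently of $T$, so $\varepsilon'$ is good. Repeating the argument shows that every $\varepsilon>0$ is good.

**Step 5: removing the damping.** Steps 1–3 apply to every $z^\varepsilon$. In particular, $|z_t^\varepsilon|\le20U/\delta$ for all $t$ and $\varepsilon$. The extra term $\varepsilon z^\varepsilon_t$ therefore tends to zero as $\varepsilon\to0$.

Proximal maps are continuous, so induction on $t$ gives $z^\varepsilon_t\to z_t$. Then (8) gives $a_t^\varepsilon\to a_t$. We pass to the limit in (12), using Fatou's lemma on the left and dominated convergence on the right. ∎

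## Appendix C: Proofs of Theorems 1 and 2

Take $\Gamma$ from Lemma 1 and set $\delta=(1-r)/2$. For $\kappa=1$, take $\delta=1/5$.

**Change of variables.** Put
$$y=\frac{\omega-\omega^*}{\sqrt\beta},\qquad x=\frac{\theta-\theta^*}{\sqrt\alpha},\qquad K=\sqrt{\alpha\beta}\,A.$$
Then $z=(y,x)$ satisfies $|z|=d(\theta,\omega)$. With the subgradients from (2), define
$$h(z)=f(\theta)-f(\theta^*)-\langle f'_*,\theta-\theta^*\rangle+g(\omega)-g(\omega^*)-\langle g'_*,\omega-\omega^*\rangle.$$
Define $k$ in the same way from $F$, $G$ and their gradients at the saddle point. These functions satisfy the assumptions of Appendix B with $\ell=\max\{\alpha L_F,\beta L_G\}$.

By (2), the optimality conditions of the two steps in (3) are
$$\begin{aligned}y_{t-1}-y_t+Kx_{t-1}-\nabla_yk(z_{t-1})&\in\partial h_1(y_t),\\ x_{t-1}-x_t-K^\top y_t-\nabla_xk(z_{t-1})&\in\partial h_2(x_t).\end{aligned}$$
Let $z^\circ$ be the transformed starting point, and reset $z_0=0$. The iterates $z_t$ for $t\ge1$ then solve (8) with the single nonzero input
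$$u_1=P^\top z^\circ-\nabla k(z^\circ).$$
By (7), $U\le3R$. Lemma 2 now gives
$$\sup_t|z_t|\le60R/\delta,\qquad \sum_{t\ge1}a_t\le CR^2.\tag{15}$$
This proves (I).

**Proof of (II).** Let $\bar z=\frac1T\sum_{t=1}^Tz_t$, and let $z$ correspond to $(\theta,\omega)$. Expanding (1) around the saddle point gives
$$\Psi(\bar\theta_T,\omega)-\Psi(\theta,\bar\omega_T)=(h+k)(\bar z)-(h+k)(z)+\langle(P^\top-P)\bar z,z\rangle.$$
Summing (8) over $1\le t\le T$ gives
$$T(P^\top-P)\bar z=\sum_{t=1}^T(w_t+s_t)+P^\top z_T-s_T-\sum_{t=1}^Tu_t.$$
By convexity,
$$T\big[(h+k)(\bar z)-(h+k)(z)\big]\le\sum_{t=1}^T\langle w_t+s_t,z_t-z\rangle.$$
Combining these three relations with (7), we obtain, for any input,
$$T\big[\Psi(\bar\theta_T,\omega)-\Psi(\theta,\bar\omega_T)\big]\le\sum_{t=1}^Ta_t+\Big(3|z_T|+\Big|\sum_{t=1}^Tu_t\Big|\Big)|z|.\tag{16}$$
By (15), the right side is at most $CR^2+(180/\delta+3)R|z|\le CR(R+|z|)$.

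**Proof of (III).** The averages are bounded. By (II) and lower semicontinuity, all their cluster points are saddle points.

The identity (13) is algebraic, so it holds without square summability. Together with (9), it gives $E_{t-1}-E_t\le2(a_t+a_{t-1})$ for $t\ge2$. Thus $E_t$ is bounded and its decreases are summable, so it converges.

The reference saddle point was arbitrary. Hence $\langle P(z_t-z'),z_t-z'\rangle$ converges for every saddle point $z'$. Let $z'$ and $z''$ be two cluster points of the averages. Subtracting the two convergent sequences shows that $\langle(P+P^\top)(z'-z''),z_t\rangle$ converges. Its averages have the same limit, so
$$\langle(P+P^\top)(z'-z''),\ z'-z''\rangle=0.$$
By (7), $z'=z''$. This completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** The function $h+k$ is $m$-strongly convex with its minimum at $0$. So $a_t\ge m\,d_t^2$ for $t\geq 1$, where $d_t=d(\theta_t,\omega_t)$. Apply (15) to the iteration started at time $n$:
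$$V_n:=\sum_{t\ge n}d_t^2\le(1+C/m)\,d_n^2.$$
Therefore $V_{n+1}=V_n-d_n^2\le(1+m/C)^{-1}V_n$. The claim follows from $d_T^2\le V_T$ and $V_0\le(1+C/m)R^2$. ∎

## Appendix D: Proof of Theorem 3

By rescaling $\theta$ and $\omega$, we may assume $\alpha=\beta=1$. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Write $\theta=(x,v)\in\mathbb C\times\mathbb R$. Put $\zeta=e^{i\pi/4}$ and $c=\kappa/\sqrt2-1>0$, and define the period-four sequences
$$\theta_t=(i^t,0),\qquad \omega_t=-\zeta i^t.$$
Let $D_\omega$ be the square with vertices $\omega_t$. Let $D_\theta$ be the pyramid with base vertices $\theta_t$ and apex $(0,-1)$. On these sets, take
$$\Psi(\theta,\omega)=\kappa\langle\omega,x\rangle+cv.$$
Thus $g$ is the indicator of $D_\omega$, $f$ is $cv$ plus the indicator of $D_\theta$, and $\|A\|=\kappa$.

We check that $(\theta_t,\omega_t)$ follows (3). Since $1+i=\sqrt2\zeta$ and $i^{t-1}=\zeta\omega_t$,
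$$\omega_{t-1}+\kappa i^{t-1}-\omega_t=\sqrt2\,c\,\zeta\omega_t.$$
This vector has inner product $c$ with $\omega_t$ and $\omega_{t+1}$, and $-c$ with the other two vertices. It therefore lies in the normal cone of $D_\omega$ at $\omega_t$, and the first projection returns $\omega_t$.

Similarly,
$$\theta_{t-1}-(\kappa\omega_t,c)-\theta_t=(\sqrt2\,c\,\zeta i^t,\ -c).$$
This vector has inner product $c$ with $\theta_t$, $\theta_{t+1}$ and the apex, and $-c$ with the other two vertices. So the second projection returns $\theta_t$.

Every average $\bar\theta_T$ has $v=0$. Hence
$$\epsilon_\Psi(\bar\theta_T,\bar\omega_T)\ge\Psi(\bar\theta_T,0)-\Psi\big((0,-1),\bar\omega_T\big)=c.\qquad∎$$

## Appendix E: Proof of Theorem 4

Let $n=\lceil\ln T\rceil$. The multiplier pairs each noise term with future iterates, so we first make its tail small.

**A multiplier with a small tail.** Take the profile $\chi$ from Lemma 1 for $\kappa=1$, viewed as an odd $2\pi$-periodic function. It vanishes within distance $\pi/6$ of $0$ and of $\pi$. Let $X$ be a sum of $n$ independent uniform variables on $[-\frac\pi{12n},\frac\pi{12n}]$, and set
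$$\tilde\chi(\tau)=\frac{\mathbb E\chi(\tau+X)}{\mathbb E\cos X}.$$
This multiplies the $l$-th sine coefficient by $\mathbb E\cos lX/\mathbb E\cos X$. We have $\mathbb E\cos X\ge\cos(\pi/12)>0.96$. For $l\ge12n$,
$$|\mathbb E\cos lX|\le\Big(\frac{12n}{\pi l}\Big)^n\le\frac1T.$$
By (6), $\tilde\chi$ is the profile of a multiplier $\Gamma$ of mass at most $2/3$, with $\sum_{j>6n}c_j\le1/T$.

On $[0,\pi]$, the function $\tilde\chi$ is nonnegative and vanishes within $\pi/12$ of the endpoints. Elsewhere $\tilde\chi\le\frac53\le4(2\sin\tau-\frac1{24})$. So $\Gamma$ is $\frac1{24}$-admissible. Since $\eta\|A\|$ and $\eta\|M\|$ are at most $\frac1{24}$, Lemma 2 applies with $\delta=\frac16$.

**The noise as an input.** Use the variables of Appendix C with $\alpha=\beta=\eta$. Continue the algorithm after time $T$ with exact expectations. Every realization then solves (8) with input $u=u^\circ+\xi$. Here $u^\circ$ is the initial input of Appendix C, and $\xi_t=0$ for $t>T$.

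The two blocks of $\xi_t$ are $\sqrt\eta$ times the errors in the two update directions. Each block has mean zero given the earlier half-steps, and second moment at most $\eta\sigma^2$. Also $|z_t|\le D/\sqrt\eta$ and $|u^\circ_1|\le3D/\sqrt\eta$. Lemma 2 gives
$$\frac16\sum_ta_t\le\frac{6D^2}\eta+\sum_{t=1}^T\Big\langle\xi_t,\ z_t-\sum_{j\ne0}c_jz_{t+j}\Big\rangle.\tag{17}$$

We bound $\mathbb E\langle\xi_t,z_{t+j}\rangle$ in three ranges.

*Case $j<0$.* The expectation is zero, since $z_{t+j}$ is determined before step $t$.

*Case $0\le j\le6n$.* Fix one block $\xi'$ of $\xi_t$, padded with zeros. Let $z'$ be the trajectory in which the estimate used in that half-step is replaced by its mean, with all other estimates unchanged. Conditioning on all other estimates gives $\mathbb E\langle\xi',z'_{t+j}\rangle=0$.

Immediately after that half-step, the two trajectories differ by at most $|\xi'|$. Each later half-step multiplies their distance by at most $1+\eta(\|\hat A\|+\|\hat M\|)$. This factor is independent of the current distance and has root mean square at most $1+2\eta L$. There are at most $2j+1$ such half-steps, so Cauchy–Schwarz gives
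$$|\mathbb E\langle\xi',z_{t+j}\rangle|\le\eta\sigma^2(1+2\eta L)^{12n+1}\le e^{13/12}\eta\sigma^2\le3\eta\sigma^2.$$
Adding the two blocks, $|\mathbb E\langle\xi_t,z_{t+j}\rangle|\le6\eta\sigma^2$.

*Case $j>6n$.* Here we use $|\mathbb E\langle\xi_t,z_{t+j}\rangle|\le2\sigma D$. These terms have total weight at most $1/T$.

Taking expectations in (17) therefore gives
$$\frac16\,\mathbb E\sum_ta_t\le\frac{6D^2}\eta+12\eta\sigma^2T+2\sigma D.$$

**The gap.** Martingale differences are orthogonal, so $\mathbb E|\sum_t\xi_t|\le\sigma\sqrt{2\eta T}$. In (16), take the supremum over the domain, where $|z|\le D/\sqrt\eta$, and then take expectations:
$$\mathbb E\,\epsilon_\Psi(\bar\theta_T,\bar\omega_T)\le\frac{42D^2}{\eta T}+72\eta\sigma^2+\frac{12\sigma D}{T}+\frac{\sqrt2\,\sigma D}{\sqrt T}.$$
Substituting the stated value of $\eta$ proves the theorem. ∎
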